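\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Spectral Gaps Set the Training Time of Two-layer Neural Networks with Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient flow of a two-layer neural network with batch normalization (BN) is compared with the flow on whitened inputs. For tanh networks of any fixed width with bounded output weights and a generic target, the two flows are shown to decrease the loss at the same rate up to a constant factor, or better with BN alone, outside a set of times of measure $O(\sqrt\gamma)$. Here $\gamma$ is the largest ratio of two consecutive eigenvalues of the input covariance. The bound is sharp, and the condition number does not otherwise enter. The infinite-width limit is then solved for a teacher neuron that lies behind a gap with $j$ eigenvalues above it. The training time drops to $\gamma^{j/(2j+6)}$, a vanishing fraction of the neurons carries the learned function, and the rescaled learning curve is given by a scalar ODE.
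\end{abstract}

\section{Introduction}
Batch normalization (BN)~\cite{ioffe} was proposed as a cheap substitute for whitening. It standardizes each neuron but leaves the inputs correlated. Accordingly, the known convergence guarantees for BN models deteriorate with the condition number of the input covariance $\Sigma$, or with a close relative of it~\cite{kohler,cai,mousavi}.

Ma and Ying~\cite{maying} showed that the gradient flow of a two-layer BN network is the gradient flow of a vanilla network in a Riemannian metric determined by $\Sigma$. They observed that this metric speeds up neurons that point along low-variance directions, and interpreted this as helping neurons reach the high-variance ones. Their formulation has a further consequence. In whitened coordinates, neither the parameter manifold nor the loss depends on $\Sigma$, so the equations of motion see the conditioning of the data only through the metric. We ask: \emph{how much training time can this metric cost, compared with whitening the data?}

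Let $\lambda_1\geq\dots\geq\lambda_d>0$ be the eigenvalues of $\Sigma$, and put
\[
\kappa=\prod_{j<d}\frac{\lambda_j}{\lambda_{j+1}}=\frac{\lambda_1}{\lambda_d},
\qquad
\gamma=\max_{j<d}\frac{\lambda_j}{\lambda_{j+1}}.
\]
In this work, we show that the cost is of order $\sqrt\gamma$. Once a neuron uses the $j$-th eigendirection, the metric rescales its speed so that the next direction is only one gap away. A network without BN needs time at least of order $\sqrt\kappa$ to use the last direction. For a geometric spectrum, this compares $\kappa^{1/(2d-2)}$ with $\kappa^{1/2}$. All times refer to the gradient flow, as in~\cite{maying}, and are not iteration counts.

We obtain the following results.
\begin{enumerate}
\item For tanh networks of any fixed width and a generic target, the total delay relative to whitening is $O(\sqrt\gamma)$ while the output weights are bounded. The bound is uniform over spectra and initializations, and it is sharp. For linear networks we give explicit constants and convergence to the global minimum.
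\item For an infinitely wide network learning a teacher neuron across a gap after the $j$-th eigenvalue, we find the exact learning curve as $\gamma\to\infty$. Its time scale is $\gamma^{j/(2j+6)}$, which is $\gamma^{1/8}$ for a single spike.
\item This second acceleration needs both BN and large width. Without either one, the same problem takes time at least of order $\sqrt\gamma$.
\end{enumerate}

\section{Gradient flow at finite width}\label{sec:finite}

\subsection{Preliminaries}
Gradient flow commutes with rotations, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $d\geq2$ and basis $\be_1,\dots,\be_d$. To isolate the effect of the spectrum, we fix the whitened learning problem and let the eigenvalues vary.

\begin{assumption}\label{as:data}
The input is $\bx=\Sigma^{1/2}\bz$. The law $\mu$ of $\bz$ has a density, bounded support, mean zero and identity covariance. The target is a function $y$ of $\bz$ in $H=L^2(\mu)$.
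\end{assumption}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H$, and $|\cdot|$ for Euclidean norms. Subscripts such as $\bu_{\leq j}$ select blocks of coordinates. The activation is $\sigma=\tanh$ unless stated otherwise.

For a weight vector $\bb$, let $s=(\bb^T\Sigma\bb)^{1/2}$ and $\bu=\Sigma^{1/2}\bb/s\in\bS^{d-1}$. Population BN sends $\bb^T\bx$ to $\bu^T\bz$. With $\phi(\bu)=\sigma(\bu^T\bz)\in H$ and $\theta=(a_k,\bu_k)_{k=1}^m$, the network and the loss are
\[
f=\frac1m\sum_{k=1}^m a_k\phi(\bu_k),\qquad
L(\theta)=\frac12\|y-f\|^2+\frac{\alpha}{2m}\sum_{k=1}^m a_k^2 .
\]
Here $\alpha\geq0$ is an optional weight decay on the output layer, and $\alpha=0$ is the model of~\cite{maying}. The function $L$ does not depend on $\Sigma$. It is real analytic because $\bz$ is bounded.

Let $g(\bu)=\langle y-f,\phi(\bu)\rangle$. We denote its gradient on the round sphere by $\nabla g(\bu)\in\bR^d$, with coordinates $\nabla_i g$. After the usual rescaling of time by $m$, the gradient flow in $(a_k,\bb_k)$ is
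\begin{equation}\label{eq:flow}
\dot a_k=g(\bu_k)-\alpha a_k,\qquad
\dot\bb_k=\frac{a_k}{s_k}\Sigma^{1/2}\nabla g(\bu_k).
\end{equation}
It conserves $|\bb_k|$, and as in~\cite{maying} we take $|\bb_k|=1$. The loss satisfies $-\dot L=D_\Sigma(\theta)$, where
\begin{equation}\label{eq:diss}
D_\Sigma=\frac1m\sum_{k=1}^m\Big[(g(\bu_k)-\alpha a_k)^2+a_k^2\sum_{i=1}^d\frac{\lambda_i}{s_k^2}(\nabla_i g(\bu_k))^2\Big].
\end{equation}
For whitened inputs, every weight $\lambda_i/s_k^2$ equals one. Thus $D_I(\theta)$ is the rate at which the whitened flow would decrease the loss at $\theta$. It is also a measure of stationarity that does not depend on the spectrum.

Put $\epsilon=\gamma^{-1/2}$. Since $|\bb|=1$, we have $s^{-2}=\sum_l u_l^2/\lambda_l$. With the convention $u_0=0$, this gives
\begin{equation}\label{eq:fast}
\frac{\lambda_i}{s^2}=\sum_{l=1}^d\frac{\lambda_i}{\lambda_l}u_l^2\ \geq\ |\bu_{\geq i}|^2+\epsilon^2u_{i-1}^2 .
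\end{equation}
For a bound in the other direction, choose $j$ with $\lambda_j/\lambda_{j+1}=\gamma$ and let $r=|\bb_{\leq j}|$. Then $s\geq\sqrt{\lambda_j}\,r$ and $r\dot r=-\bb_{>j}^T\dot\bb_{>j}$, so
\begin{equation}\label{eq:slow}
|\bu_{>j}|\leq\frac\epsilon r,\qquad
\Big|\frac{d}{dt}r^3\Big|\leq3\epsilon\,|a|\,|\nabla g(\bu)| .
\end{equation}

\subsection{Stalled configurations}
The \emph{level} of a direction $\bu$ is the largest $i$ with $u_i\neq0$. Let $\ell_k$ be the level of $\bu_k$. We call $\theta$ \emph{stalled} if
\[
g(\bu_k)=\alpha a_k\quad\text{and}\quad a_k\nabla_{\leq\ell_k}g(\bu_k)=0\qquad\text{for all }k.
\]
In words, every neuron is stationary in the coordinates up to its own level. All critical points of $L$ are stalled. A neuron is \emph{active} if $a_k\neq0$.

We call a set of targets \emph{generic} if it has probability one under every Gaussian measure on $H$ with injective covariance operator. An arbitrarily small random perturbation therefore moves any target into such a set.

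\begin{lemma}\label{lem:generic}
Fix $m$ and $\alpha$. For a generic set of targets, every neuron $k$ of every stalled configuration satisfies the following.
\begin{enumerate}
\item[(i)] If it is active and $\ell_k<d$, then $\nabla_{\ell_k+1}g(\bu_k)\neq0$.
\item[(ii)] If no active neuron has direction $\pm\bu_k$, then $\nabla_{\leq\ell_k}g(\bu_k)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall an independence property of tanh networks (cf.~\cite{fukumizu}). Suppose the unit vectors $\bU_q$ are distinct up to sign and
\begin{equation}\label{eq:indep}
\sum_q\big[c_q\,\sigma(\bU_q^T\bz)+(\bv_q^T\bz)\,\sigma'(\bU_q^T\bz)\big]=0\quad\text{in }H.
\end{equation}
Then all $c_q$ and $\bv_q$ vanish. Indeed, the identity holds on all of $\bR^d$ by analyticity. Restrict it to a line $\bz=t\bw$ on which the numbers $|\bU_q^T\bw|$ are distinct and nonzero, and continue it to complex $t$. For the largest of these numbers, only the $q$-th term can be singular at $t=\mathrm{i}\pi/(2\bU_q^T\bw)$. Its double pole gives $\bv_q^T\bw=0$, and its simple pole then gives $c_q=0$. Remove this term and repeat. The admissible $\bw$ are dense, so $\bv_q=0$ for all $q$.

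Now suppose a neuron of a stalled configuration violates (i) or (ii). Replacing $(a_k,\bu_k)$ by $(-a_k,-\bu_k)$ changes nothing, so we may assume that directions which agree up to sign are equal. Let $\bU_q$ list the distinct directions of the active neurons and of the violating neuron. Let $j_q$ be the level of $\bU_q$, let $n_q$ be the number of neurons there, and let $A_q$ be their mean output weight. Then $f=\frac1m\sum_qn_qA_q\phi(\bU_q)$, and
\begin{equation}\label{eq:system}
g(\bU_q)=\alpha A_q,\qquad \nabla_{\leq j_q}g(\bU_q)=0\qquad\text{for all }q.
\end{equation}
The second condition consists of $j_q-1$ equations, one for each vector of a local tangent frame of $\bS^{j_q-1}$. Thus~\eqref{eq:system} has as many equations as unknowns $(A_q,\bU_q)\in\bR\times\bS^{j_q-1}$. A violation of (i) adds the equation $\nabla_{j_q+1}g(\bU_q)=0$ for one $q$. A violation of (ii) removes an unknown, because then $A_q=0$ for one $q$.

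In both cases, $y$ solves a system
\[
\langle y,\varphi_i(p)\rangle=c_i(p),\qquad i=1,\dots,N,
\]
for some $p$ in a chart of dimension $N-1$. The functions $\varphi_i$ and $c_i$ are smooth and do not depend on $y$. By~\eqref{eq:indep}, the vectors $\varphi_i(p)\in H$ are linearly independent.

Let $y$ be Gaussian with injective covariance, and fix $p_0$. The vector $X=(\langle y,\varphi_i(p_0)\rangle)_{i\leq N}$ has a density. Gaussian regression gives $y=y'+\sum_iX_i\psi_i$, where $y'$ is independent of $X$ and $\langle\psi_i,\varphi_l(p_0)\rangle=\delta_{il}$. For $p$ near $p_0$ the matrix $\langle\psi_i,\varphi_l(p)\rangle$ is invertible. Given $y'$, the system therefore confines $X$ to a smooth image of an $(N-1)$-dimensional set, an event of probability zero. Countably many neighborhoods cover the charts, and there are finitely many choices of $(n_q,j_q)_q$.
\end{proof}

\subsection{The total delay}
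We use two classical facts. The first is the passage time through a saddle-node bottleneck. If a $C^1$ function $L(t)$ is nonincreasing, $L^*\in\bR$ and $c,\delta>0$, then
\begin{equation}\label{eq:passage}
\Leb\big\{t:\ -\dot L\geq c\,(\delta^2+(L-L^*)^2)\big\}\leq\frac{\pi}{c\delta}.
\end{equation}
Indeed, $\arctan((L-L^*)/\delta)$ is nonincreasing, and its derivative is at most $-c\delta$ on this set. The second is a coordinatewise form of the Bochnak--\L ojasiewicz inequality~\cite{bochnak}.

\begin{lemma}\label{lem:loj}
If $F$ is real analytic near $0\in\bR^N$ and $F(0)=0$, then $|F(x)|\leq C\sum_i|x_i\,\partial_iF(x)|$ near $0$, for some $C$.
\end{lemma}

\begin{proof}
The curve selection lemma~\cite{loj} states that a point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set. If the inequality fails, the origin is in the closure of
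$\{(x,w):\sum_i(x_i\partial_iF)^2<w^2F^2\}$. Let $(x(t),w(t))$ be such an arc. Comparing orders of vanishing at $t=0$ gives $|t\dot x_i|\leq C|x_i|$ and $|F|\leq C|t\frac{d}{dt}F|$ along it. Hence $|F|\leq C\sum_i|x_i\partial_iF|\leq C|w||F|$, with $C$ increasing from step to step. This is impossible, since $F\neq0$ on the arc and $w\to0$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{as:data} hold, let $y$ belong to the generic set of Lemma~\ref{lem:generic}, and let $R>0$. There are $c,C>0$, depending only on $\mu,y,m,\alpha,R$, with the following property. For every spectrum and every solution of~\eqref{eq:flow}, the set $J=\{t\geq0:\max_k|a_k(t)|\leq R\}$ satisfies
\begin{align}
\Leb\{t\in J:\ -\dot L<c\,D_I\}&\leq C\sqrt\gamma,\label{eq:main1}\\
\Leb\{t\in J:\ D_I\geq\delta^2\}&\leq C\big(\sqrt\gamma+\delta^{-1}\big)\qquad\text{for all }\delta>0.\label{eq:main2}
\end{align}
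\end{theorem}

If $\alpha>0$, then $\sum_ka_k^2\leq2mL(\theta(0))/\alpha$. Hence $J=[0,\infty)$ for an $R$ that does not depend on $\Sigma$, given a bound on the initial output weights. In this case the flow reaches a $\delta$-stationary point of the whitened problem by time $C(\sqrt\gamma+\delta^{-1})$.

\begin{proof}
Fix $\theta^*$ in the compact set $([-R,R]\times\bS^{d-1})^m$, and let $\ell_k$ denote the levels of $\theta^*$. We work in a small neighborhood $\mathcal N$ of $\theta^*$. Neither $\mathcal N$ nor the constants hidden in $\gtrsim$ depend on $\Sigma$.

On $\mathcal N$ we have $|u_{k,\ell_k}|\gtrsim1$. Put $p_k=|\bu_{k,>\ell_k}|$. By~\eqref{eq:diss} and~\eqref{eq:fast},
\begin{equation}\label{eq:local}
\begin{split}
\sqrt{D_\Sigma}\ \gtrsim\ &\sum_k\Big(|g(\bu_k)-\alpha a_k|+|a_k|\,|\nabla_{\leq\ell_k}g(\bu_k)|\Big)\\
&+\sum_{k:\,\ell_k<d}|a_k|\,(\epsilon+p_k)\,|\nabla_{\ell_k+1}g(\bu_k)|.
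\end{split}
\end{equation}

First, suppose $\theta^*$ is not stalled. The first sum is then bounded below on $\mathcal N$, so $D_\Sigma\gtrsim1\gtrsim D_I$.

Second, suppose $\theta^*$ is a critical point of $L$. By Lemma~\ref{lem:generic}(i), all its active neurons have level $d$. By (ii), every neuron with $\ell_k<d$ then satisfies $|\nabla_{\leq\ell_k}g(\bu_k)|\gtrsim1\gtrsim|\nabla g(\bu_k)|$ on $\mathcal N$. For the other neurons, $\nabla_{\leq\ell_k}g=\nabla g$. The first sum again gives $D_\Sigma\gtrsim D_I$.

Third, suppose $\theta^*$ is stalled but not critical. Every neuron with $\ell_k<d$ has $\nabla_{\leq\ell_k+1}g(\bu_k^*)\neq0$. This follows from (i) if it shares its direction, up to sign, with an active neuron, and from (ii) otherwise. Since $\epsilon+p_k\leq2$, we deduce from~\eqref{eq:local} that
\begin{equation}\label{eq:off}
\sqrt{D_\Sigma}\gtrsim\sum_{k:\,\ell_k<d}|a_k|(\epsilon+p_k).
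\end{equation}
Some neuron in this sum is active at $\theta^*$, because $\theta^*$ is not critical. Hence $\sqrt{D_\Sigma}\gtrsim\epsilon$ on $\mathcal N$.

Next, apply Lemma~\ref{lem:loj} to $L-L(\theta^*)$ in the local coordinates $a_k-a_k^*$ and $u_{k,i}-u_{k,i}^*$, $i\neq\ell_k$. In these coordinates,
\[
\frac{\partial L}{\partial a_k}=-\frac{g(\bu_k)-\alpha a_k}{m},\qquad
\frac{\partial L}{\partial u_{k,i}}=-\frac{a_k}{m}\Big(\nabla_ig(\bu_k)-\frac{u_{k,i}}{u_{k,\ell_k}}\nabla_{\ell_k}g(\bu_k)\Big).
\]
The derivatives in $a_k$, and in $u_{k,i}$ with $i<\ell_k$, are controlled by the first sum in~\eqref{eq:local}. For $i>\ell_k$ we have $u_{k,i}^*=0$. The corresponding term in Lemma~\ref{lem:loj} is therefore $O(p_k|a_k|)$, which is controlled by~\eqref{eq:off}. Thus $|L-L(\theta^*)|\lesssim\sqrt{D_\Sigma}$, and
\[
-\dot L\ \gtrsim\ \epsilon^2+(L-L(\theta^*))^2\qquad\text{whenever }\theta(t)\in\mathcal N.
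\]
By~\eqref{eq:passage}, all visits to $\mathcal N$ together last $O(1/\epsilon)$. Taking a finite subcover proves~\eqref{eq:main1}.

Finally, Lemma~\ref{lem:loj} gives $|L-L(\theta^*)|\lesssim\sqrt{D_I}$ near every $\theta^*$. At times when $-\dot L\geq cD_I$ and $D_I\geq\delta^2$, we therefore have $-\dot L\gtrsim\delta^2+(L-L(\theta^*))^2$ in such a neighborhood. Applying~\eqref{eq:passage} and taking a finite subcover proves~\eqref{eq:main2}.
\end{proof}

The next proposition shows that no stationary point that improves on the zero network is approached sooner.

\begin{proposition}\label{prop:sharp}
Let $y$ be as in Theorem~\ref{thm:gap}, and let $\alpha,\iota>0$. There are $c,\delta_0>0$, independent of $\Sigma$, such that the following holds. Suppose $|a_k(0)|\leq1$ and $|b_{k,1}(0)|\geq r_0$ for all $k$, where $r_0\sqrt\gamma\geq1/c$. Then at every time $t\leq cr_0^3\sqrt\gamma$, either $L>\frac12\|y\|^2-\iota$ or $D_I\geq\delta_0^2$.
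\end{proposition}

\begin{proof}
Both $a_k$ and $\nabla g$ are bounded independently of $\Sigma$. For small $c$, \eqref{eq:slow} shows that every neuron keeps $r\geq r_0/2$ up to the stated time, so $|u_{k,d}|\leq2\epsilon/r_0\leq2c$. By Lemma~\ref{lem:generic}(i), a critical point with all $u_{k,d}=0$ has no active neuron, so its loss is $\frac12\|y\|^2$. By compactness, for small $c$ the function $D_I$ is bounded below on the configurations with bounded output weights, $L\leq\frac12\|y\|^2-\iota$ and $\max_k|u_{k,d}|\leq2c$.
\end{proof}

For uniformly random $\bb_k(0)$, the hypothesis on $b_{k,1}$ holds with probability close to one when $r_0$ is a small constant. The proposition also shows that $\sqrt\gamma$ cannot be improved in~\eqref{eq:main2}, and hence in~\eqref{eq:main1}, for any spectrum. Indeed, $\langle y,\phi(\be_1)\rangle\neq0$ for generic $y$. Starting from $\bb_k=\be_1$ with small output weights of that sign excludes the first alternative at all times.

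\subsection{Explicit constants for linear networks}
The constants in Theorem~\ref{thm:gap} come from compactness. For the identity activation they can be computed, and the flow reaches the global minimum. The case $m=1$ is the least squares model of~\cite{kohler,cai}.

\begin{proposition}\label{prop:linear}
Let $\sigma$ be the identity, $\alpha=0$ and $y=\bw^T\bz$, with $|\bw|=1$ and $w_*=\min_i|w_i|>0$. Let $E=\|y-f\|$, and suppose $E(0)<1$. For $0<\delta<1$, we have $E(t)\leq\delta$ as soon as
\[
t\geq\frac{32\pi m}{w_*^3}\sum_{j<d}\sqrt{\frac{\lambda_j}{\lambda_{j+1}}}+\frac{8m}{w_*^2}\Big(\frac1{1-E(0)}+\log\frac1\delta\Big).
\]
\end{proposition}

\begin{proof}
Write $f=\bff^T\bz$ and $\bv=\bw-\bff$. Then $E=|\bv|$ and $\nabla g(\bu)=\bv-g(\bu)\bu$. Let $B=\max_k|a_k|/s_k$ and $\nu_i=\min(1,B^2\lambda_i)$. Keeping only a maximizing neuron in~\eqref{eq:diss} gives
\[
\sum_i\nu_iv_i^2\leq2g(\bu_k)^2+2\sum_i\nu_i(\nabla_ig(\bu_k))^2\leq2mD_\Sigma=-2mE\dot E.
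\]
Moreover, $|\bff_{\geq i}|\leq B\sqrt{\lambda_i}$, because $a_k\bu_k=(a_k/s_k)\Sigma^{1/2}\bb_k$ for every $k$.

At each time, let $j$ be the largest index with $|\bff_{\geq j}|\geq w_*/2$, and let $j=0$ if there is none. Then $\nu_i\geq w_*^2/4$ for $i\leq j$. If $j<d$, then also $|v_{j+1}|\geq w_*/2$ and $\nu_{j+1}\geq|\bff_{>j}|^2$. If $1\leq j<d$, then in addition $\nu_{j+1}\geq w_*^2\lambda_{j+1}/(4\lambda_j)$. Note that $|\bv_{\leq j}|^2+|\bff_{>j}|^2\geq(E-|\bw_{>j}|)^2$ and $E<1$. For $1\leq j<d$ we obtain
\[
-\dot E\geq\frac{w_*^2}{16m}\Big((E-|\bw_{>j}|)^2+\frac{w_*^2\lambda_{j+1}}{4\lambda_j}\Big).
\]
By~\eqref{eq:passage}, the time spent with index $j$ is at most the $j$-th term of the stated sum. For $j=0$ we obtain $-\dot E\geq\frac{w_*^2}{8m}(1-E)^2$, and for $j=d$ we obtain $-\dot E\geq\frac{w_*^2}{8m}E$. These give the last two terms.
\end{proof}

\section{The large width limit}\label{sec:wide}

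\subsection{The continuous formulation across one gap}
By~\eqref{eq:slow}, a neuron with bounded output weight needs time at least of order $r^3/\epsilon$ to cross a gap. An infinitely wide network contains neurons with arbitrarily small $r$. They cross early, but they are rare, so their output weights must grow for a long time before they matter. We resolve this competition in the following setting.

\begin{assumption}\label{as:wide}
The density of $\mu$ is radial, $\alpha=0$ and $y=\phi(\be_d)$. For some $1\leq j<d$, the first $j$ eigenvalues of $\Sigma$ equal $1$ and the others equal $\epsilon^2=1/\gamma$. Initially $a$ is a uniform sign, and $\bb$ is independent of it and uniform on $\bS^{d-1}$.
\end{assumption}

The network is now $f_t=\int a\phi(\bu)\,d\rho_t$, where $\rho_t$ is transported by~\eqref{eq:flow}. This is the Wasserstein gradient flow of~\cite{maying}. The features are smooth on the sphere and $\dot a$ is bounded, so the standard fixed point argument gives a unique solution (see also~\cite{chizat}).

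Split $\bb=(\bb',\bb'',\beta)$ and $\bu=(\bu',\bu'',\omega)$ into blocks of sizes $j$, $d-j-1$ and $1$. Then
\[
r=|\bb'|,\qquad s^2=r^2+\epsilon^2(1-r^2),\qquad\omega=\epsilon\beta/s.
\]
By radial symmetry, $\langle y,\phi(\bu)\rangle=Q(\omega)$ for an odd function $Q$ with $Q(1)=\|y\|^2$. Its derivative is continuous and positive on $[-1,1]$. To see this, let $\varphi(|\bz|)$ be the density of $\mu$ and put $\Phi(\bz)=\int_{|\bz|}^\infty t\varphi(t)\,dt$. The Euclidean gradient of $\Phi$ is $-\bz\varphi$, so integration by parts gives
\[
\nabla\langle y,\phi(\bu)\rangle=Q'(\omega)(\be_d-\omega\bu),\qquad
Q'(\omega)=\int\sigma'(z_d)\,\sigma'(\bu^T\bz)\,\Phi(\bz)\,d\bz>0.
\]

\subsection{The limiting learning curve}
Let $\zeta$ be uniform on $\bS^{d-j-1}$, and denote its last coordinate by $\zeta_d$. Define
\[
K=\frac{3\,Q(1)\,(3Q'(0))^{j/3}}{2(j+3)}\cdot\frac{\Gamma(d/2)}{\Gamma(j/2+1)\,\Gamma((d-j)/2)}\cdot\bE|\zeta_d|^{j/3},
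\]
and let $S$ solve
\begin{equation}\label{eq:ode}
S'(\tau)=1-KS(\tau)^{1+j/3},\qquad S(0)=0.
\end{equation}
The function $S'$ is positive and decreases from $1$ to $0$.

\begin{theorem}\label{thm:wide}
Let Assumptions~\ref{as:data} and~\ref{as:wide} hold, and let $T=\gamma^{j/(2j+6)}$. Then
\[
\lim_{\gamma\to\infty}\ \sup_{\tau\geq0}\big\|y-f_{\tau T}-S'(\tau)\,y\big\|=0 .
\]
In particular, the loss at time $\tau T$ tends to $\frac12S'(\tau)^2\|y\|^2$. For each fixed $\tau>0$, the fraction of neurons with $|a|>2$ at time $\tau T$ is of exact order $1/T$.
\end{theorem}

\begin{proof}
Put $h=\epsilon^{1/(j+3)}$, so that $T=h^{-j}$ and $\epsilon T=h^3$. Since $\|y-f_t\|$ is nonincreasing and $S'\to0$, it suffices to prove uniform convergence on each interval $[0,\tau_0]$. Constants below may depend on $\tau_0$ but not on $\epsilon$. Define
\[
W(t)=\int a\omega\,d\rho_t,\qquad
\eta(t)=\|f_t-W(t)y\|,\qquad
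S_\epsilon(t)=\frac1T\int_0^t(1-W)\,dt' .
\]
All three vanish at $t=0$.

\emph{Step 1: symmetry.} By uniqueness, $\rho_t$ is invariant under the group $O(j)\times O(d-j-1)$ acting on the first two blocks. Hence $f_t=\int a\bar\phi(\bu)\,d\rho_t$, where $\bar\phi$ is the average of $\phi$ over this group. The map $\bar\phi$ is smooth, invariant and odd, so it is odd in $\omega$. Also $\bar\phi(\pm\be_d)=\pm y$. Therefore $\|\bar\phi(\bu)-\omega y\|\leq C|\omega|\sqrt{1-\omega^2}$ on the sphere, and
\begin{equation}\label{eq:eta}
\eta\leq C\int|a|\,|\omega|\sqrt{1-\omega^2}\,d\rho_t .
\end{equation}

Next, write $g=(1-W)Q(\omega)-\psi$, where $\psi(\bu)=\langle f_t-Wy,\phi(\bu)\rangle$. This formula defines $\psi$ on the unit ball, with derivatives up to order three bounded by $C\eta$. It is even in $\bu'$, even in $\bu''$ and odd in $\omega$. Hence $|\psi|\leq C\eta|\omega|$. The spherical gradient of $\psi$ extends to the ball as $\partial\psi-\bu\,\bu^T\partial\psi$. The first block of this field vanishes both when $\bu'=0$ and when $\omega=0$, so it is $O(\eta|\bu'||\omega|)$. In the same way, the second block is $O(\eta|\bu''||\omega|)$. Substituting into~\eqref{eq:flow} gives
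\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot a&=\omega\,\big[(1-W)Q(\omega)/\omega+O(\eta)\big],\\
\dot r&=-\frac{a\omega}{s^2}\,r\,\big[(1-W)Q'(\omega)+O(\eta)\big],\\
\frac{d}{dt}|\bb''|&=-\frac{\epsilon^2a\omega}{s^2}\,|\bb''|\,\big[(1-W)Q'(\omega)+O(\eta)\big].
\end{aligned}
\end{equation}
Let $t_*$ be the largest time in $[0,\tau_0T]$ up to which
\[
\tfrac12S'(\tau_0)\leq1-W\leq2,\qquad\eta\leq\eta_0 .
\]
We choose the constant $\eta_0>0$ so small that the three brackets in~\eqref{eq:reduced} then lie between two positive constants. We work on $[0,t_*]$, and put $\bar\eta=\sup_{t\leq t_*}\eta(t)$.

\emph{Step 2: most neurons do not matter.} Consider a neuron with $r(0)\geq Mh$, where $M\geq2$. While $r\geq r(0)/2$, we have $|\omega|\leq\epsilon/h$. Thus $|a-a(0)|\leq CT\epsilon/h=Ch^2$, and by~\eqref{eq:slow}, $r^3$ changes by at most $Ch^3$. If $M$ is a large constant, the inequality $r\geq r(0)/2$ therefore persists. These neurons contribute $O(\epsilon/h)=o(1)$ to $W$ and to~\eqref{eq:eta}. We also require $M^3\geq6Q'(0)\tau_0$.

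Label each remaining neuron by $(a_0,\xi,\zeta)$. Here $a_0=a(0)$, $\xi=\bb'(0)/h$ satisfies $|\xi|<M$, and $\zeta$ is the direction of $(\bb''(0),\beta(0))$. The initial law of the labels is $T^{-1}(1+o(1))\Pi$, uniformly in the label, where
\[
\Pi=\frac{\Gamma(d/2)}{\pi^{j/2}\,\Gamma((d-j)/2)}\ \mathrm{Unif}(da_0)\otimes d\xi\otimes\mathrm{Unif}(d\zeta).
\]
The measure $\Pi$ is finite on $\{|\xi|<M\}$, and $|a|/T\leq C$. By dominated convergence, it suffices to follow one fixed label with $\xi\neq0$ and $\zeta_d\neq0$. In Steps 3 and 4, all estimates are uniform in $t\leq t_*$ but may depend on the label.

\emph{Step 3: the approach.} While $r\geq h^2$, we have $|\omega|\leq\epsilon/h^2=o(1)$ and $s/r=1+o(1)$. It follows that $|a-a_0|\leq Ch$, and then $r\leq Ch$ by~\eqref{eq:slow}. Also, $|\bb''|$ changes by at most $CT\epsilon^3/h^6=o(1)$. Since $|\bb|=1$ and $\beta$ is continuous, $\beta=\zeta_d+o(1)$. Integrating the equation for $r^3$ gives
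\begin{equation}\label{eq:approach}
(r/h)^3=|\xi|^3-3a_0\zeta_d\,Q'(0)\,S_\epsilon(t)+O(\bar\eta)+o(1).
\end{equation}
If $a_0\zeta_d<0$, then $r$ increases by~\eqref{eq:reduced}. The neuron stays in this phase, and $a/T=o(1)$.

\emph{Step 4: the capture.} Suppose $a_0\zeta_d>0$. By symmetry we may take $a_0=1$ and $\zeta_d>0$. By~\eqref{eq:reduced}, as long as $a\omega>0$, the weight $a$ increases and both $r$ and $|\bb''|$ decrease. Hence $\beta$ increases, and we have $a\geq1$ and $\beta\geq\zeta_d/2$ up to time $t_*$. In particular,
\[
\dot r\leq-\frac{c\,\epsilon r}{r^3+\epsilon^3}.
\]
Suppose $r$ reaches $h^2$ at a time $t_c\leq t_*$. It then falls to $\epsilon h$ within a further time
\[
C\int_{\epsilon h}^{h^2}\Big(\frac{r^2}{\epsilon}+\frac{\epsilon^2}{r}\Big)dr=O(h^3T)+o(1)=o(T).
\]
From then on $\epsilon\leq s\leq2\epsilon$, so $|\bu'|\leq h$, $|\bu''|\leq|\bb''|$ and $\omega\geq\zeta_d/4$. By~\eqref{eq:reduced}, $|\bb''|$ decays exponentially at a rate bounded below. After a further time $\sqrt T$, we have $\omega=1-o(1)$ at all remaining times. The whole transition lasts $o(T)$, so $a=o(T)$ during it, including when it is cut short by $t_*$. Therefore, for $t_c\leq t\leq t_*$,
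\begin{equation}\label{eq:capture}
\frac aT\sqrt{1-\omega^2}=o(1),\qquad
\frac{a\omega}{T}=Q(1)\big(S_\epsilon(t)-S_\epsilon(t_c)\big)+O(\bar\eta)+o(1).
\end{equation}
Before $t_c$, or if $r$ never reaches $h^2$, we have $a/T=o(1)$.

\emph{Step 5: closing the equations.} For every fixed label we have shown that $|a|\sqrt{1-\omega^2}/T\to0$ uniformly in time. Thus~\eqref{eq:eta} gives $\bar\eta\to0$.

Put $S_c=|\xi|^3/(3Q'(0)|\zeta_d|)$. For $a_0\zeta_d>0$, equation~\eqref{eq:approach} now shows that $S_\epsilon\leq S_c+o(1)$ during the approach, and that $S_\epsilon(t_c)=S_c+o(1)$. Combining this with~\eqref{eq:capture} and integrating over the labels, we obtain
\[
W=Q(1)\int_{\{a_0\zeta_d>0\}}(S_\epsilon-S_c)_+\,d\Pi+o(1)=KS_\epsilon^{1+j/3}+o(1),
\]
uniformly on $[0,t_*]$. The restriction $|\xi|<M$ is inactive in this integral, because $S_\epsilon\leq2\tau_0$. The last equality uses
\[
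\int_{\bR^j}\Big(S-\frac{|\xi|^3}{B}\Big)_+d\xi=\frac{\pi^{j/2}}{\Gamma(j/2+1)}\cdot\frac{3}{j+3}\,B^{j/3}S^{1+j/3}.
\]
Hence $\tau\mapsto S_\epsilon(\tau T)$ solves~\eqref{eq:ode} up to a uniformly small error. Gr\"onwall's inequality gives $1-W(\tau T)=S'(\tau)+o(1)$ for $\tau T\leq t_*$. The inequalities defining $t_*$ are therefore strict for small $\epsilon$, so $t_*=\tau_0T$. Together with $\bar\eta\to0$, this proves the convergence.

Finally, only neurons with $|\xi|<M$ can have $|a|>2$, and their mass is $O(1/T)$. Conversely, $|a(\tau T)|\to\infty$ for every label with $a_0\zeta_d>0$ and $0<S_c<S(\tau)$. These labels have positive $\Pi$-measure.
\end{proof}

\section{Discussion}

\subsection{Speed without batch normalization}
Take $\lambda_1=1$, and consider the vanilla network $f=\int a\sigma(\bb^T\bx)\,d\rho$, of finite or infinite width, with $|\sigma'|\leq1$. Suppose it starts with $|a|,|\bb|\leq1$ and loss $L_0$. By the energy identity and the Cauchy--Schwarz inequality, the mean squared displacement of the neurons at time $t$ is at most $tL_0$. Hence
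\begin{equation}\label{eq:vanilla}
\sup_\bz\Big|\frac{\partial f_t}{\partial z_d}\Big|\leq\sqrt{\lambda_d}\int|a|\,|b_d|\,d\rho_t\leq\frac{2+tL_0}{\sqrt\kappa}.
\end{equation}
The vanilla network thus needs time at least of order $\sqrt\kappa$ to depend on $z_d$ at order one. In contrast, Lemma~\ref{lem:generic} shows that every active neuron uses $z_d$ at the critical points approached in Theorem~\ref{thm:gap}.

The difference can be exponential in the dimension. In Proposition~\ref{prop:linear}, take $\lambda_i=2^{1-i}$ and $w_i=d^{-1/2}$, and start from $\bb_k=\be_1$ and $a_k=d^{-1/2}$. The BN network reaches $E\leq\frac12d^{-1/2}$ in time $O(md^{5/2})$. By~\eqref{eq:vanilla}, the vanilla network needs time at least of order $2^{d/2}/\sqrt d$.

\subsection{Speed and width}
Consider the problem of Assumption~\ref{as:wide} with $m$ neurons. Let $r_0=\min_kr_k(0)$ and $A^2=\frac1m\sum_ka_k^2$. Then
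\[
A\dot A=\langle y-f,f\rangle\leq\langle y,f\rangle\leq CA\max_k|\omega_k|.
\]
Together with~\eqref{eq:slow}, this shows that $A\leq2$ and $\min_kr_k\geq r_0/2$ persist for $t\leq cr_0^3\sqrt{\gamma/m}$. During this time $L\geq\frac12\|y\|^2-C\epsilon/r_0$. At any fixed width, the plateau therefore lasts at least a time of order $\sqrt\gamma$. The same holds without BN at every width, by~\eqref{eq:vanilla} and because $y$ is odd in $z_d$.

The smaller exponent in Theorem~\ref{thm:wide} comes from a balance. By time $t$, a fraction of order $(\epsilon t)^{j/3}$ of the neurons has crossed the gap, and their output weights are of order $t$. The product is of order one at $t=T$. These neurons move \emph{toward} the low-variance directions, and they accelerate as they do so.

\subsection{Scope of the results}
Theorem~\ref{thm:gap} concerns rates of decrease and stationarity. It does not say that the BN flow and the whitened flow reach the same critical point, and its constants are not uniform in the width. Theorem~\ref{thm:wide} treats one gap and takes the infinite-width limit first. Finally, a neuron with $|u_d|$ of order one has $\lambda_1/s^2$ of order $\kappa$. The flow then becomes stiff, and we make no claim about gradient descent with a fixed step size.

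\section{Related work}
The model, its metric and its mean-field formulation are due to Ma and Ying~\cite{maying}. An earlier Riemannian view of BN appears in~\cite{cho}.

The closest quantitative results concern a single neuron. Kohler et al.~\cite{kohler} prove the rate $(1-1/\kappa)^{2t}$ for least squares and for Gaussian halfspace problems, using adaptive step sizes. Mousavi-Hosseini et al.~\cite{mousavi} work with the whitened direction $\bu$, as we do, and obtain an alignment time proportional to $1/\lambda_d$ for single-index models. Both works choose learning rates that cancel the factor $s^{-2}$ on which our results rest. Cai, Li and Shen~\cite{cai} keep the step size constant and show that BN improves the local condition number of least squares. The factor $s^{-2}$ is visible in their formula for the Hessian at a minimizer. The results of~\cite{kohler,cai} count iterations, so ours do not supersede them in that respect. More recently, \cite{gao} studies how the effective learning rate causes loss spikes in linear BN models, and \cite{watanabe} studies unnormalized linear networks under a spiked covariance. We know of no earlier bound for BN in terms of consecutive eigenvalue ratios. The principle that the largest step of a staircase sets the training time appears in another form in the leap complexity of~\cite{abbe}.

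For mean-field dynamics, Chizat and Bach~\cite{chizat} showed that convergent flows reach global minimizers. This was adapted to BN in~\cite{maying} and extended to further architectures in~\cite{petit}. These results give no time scale.

\section{Conclusion}
In whitened coordinates, the input covariance enters the equations of a BN network only through the Riemannian metric. For a generic target, fixed width and bounded output weights, this metric delays training by a time of order $\sqrt\gamma$, however large the condition number is. At infinite width, rare neurons cross a gap early, and the time scale for a teacher neuron becomes $\gamma^{j/(2j+6)}$. The infinite-width exponent for a spectrum with several large gaps remains open.

\end{document}
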